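# Learning Rigid Minimalist Categorial Grammars from Structured Sentences Is Ackermannian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonato and Retoré proposed to learn rigid minimalist categorial grammars by unification modulo associativity and commutativity. Their procedure selects one of several minimal unifiers, and the selection depends on the target grammar. We ask what learning costs when the learner has no such help. The class is indeed learnable, as are the $k$-valued classes. However, the optimal number of mind changes grows like Ackermann's function of the size of the target, whereas it is at most linear for rigid Lambek grammars. The lower bound holds over four words and for every learner, computable or not. A linear bound is recovered for the types that encode Stabler's grammars.

## 1 Presentation

**Learning by unification** A rigid categorial grammar gives each word at most one type. It can be learnt from parse structures by typing the examples and unifying the types found for each word. With first-order unification, the successive guesses form a chain of generalizations of the target lexicon. Such a chain has linear length, so the learner changes its mind $O(n)$ times on a target of size $n$, whatever examples it receives.

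**The choice of a unifier** Bonato and Retoré [3] treat Lambek grammars in this way. They then turn to minimalist categorial grammars (MCGs), where movement is handled by an associative and commutative (AC) product. A sample may now have several minimal unifiers. Their procedure RMG takes one through which the target grammar factors, and the convergence argument relies on this choice. But a learner does not know the target, and Example 1 below shows that the sample does not determine a suitable choice. So we ask: *how many times must a learner change its mind when nobody chooses the unifier for it?*

**Previous work** The unification method is due to Buszkowski and Penn [6]. Kanazawa [12] proved its convergence and extended it to $k$-valued grammars through finite elasticity. Lambek grammars with a non-commutative product are learnt in [4], by ordinary unification. Rigid grammars are not learnable from strings in the Lambek calculus [9] or in its commutative version [7]. Positive results for grammars with movement, such as [14], concern lists of features rather than types modulo AC.

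We count mind changes as a function of the target, as Jain and Kinber do [11]. This differs from ordinal mind change bounds, which are uniform over a class and are known to be large for some unions of pattern languages [5]. We know of no earlier bound of either kind for MCGs.

**Aims of the paper** Let Ack be the version of Ackermann's function defined in Section 3. Fix $k\ge1$ and an alphabet of at least four words. We prove that $k$-valued MCGs are learnable from structures and that, for large $n$, the best worst-case number of mind changes on targets of size at most $n$ lies between

$$\mathrm{Ack}(n-17)\quad\text{and}\quad \mathrm{Ack}(n+3).$$

For instance, consider the rigid lexicon

$$a_1\mapsto s/s,\qquad a_2\mapsto (s/s)/s,\qquad a_3\mapsto ((s/s)/s)/s,\qquad c\mapsto (((s/s)/s)/s)\otimes s^{8}.$$

Every learner of rigid MCGs can be forced, by correct examples from this lexicon, to make as many mind changes as a tower of 65536 twos. The examples that do this are themselves very large.

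We also prove that the class has finite elasticity, so that poorer structures suffice for learning. Finally, we answer a question from the conclusion of [3]: for types of the usual minimalist shape, Gaussian elimination can replace AC unification, and $2n$ mind changes suffice.

## 2 Minimalist Categorial Grammars

We use the deductive system of [3]. We omit its string labels, which do not affect derivability. Types are built from an infinite set of primitive types, containing $s$, by $/$, $\backslash$ and $\otimes$. They are taken modulo associativity and commutativity of $\otimes$. We write $s^r$ for the product of $r$ copies of $s$.

A *slash type* is a type $F=B/A$ or $F=A\backslash B$, and we put $\arg F=A$ and $\operatorname{res}F=B$. A *factor* is a primitive type or a slash type. Every type is a nonempty multiset of factors. We often view it as a vector in the free abelian group on factors, so that $\otimes$ becomes addition.

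A grammar $G$ assigns finitely many types to each word of a finite alphabet $\Sigma$. It is *$k$-valued* if each word has at most $k$ types, and *rigid* if $k=1$. The *size* of a type or grammar is its number of occurrences of primitive types.

**Definition 1.** Derivations are built by the following rules, where contexts are sets of typed variables and $\Gamma,\Delta$ have no variable in common.

- $x:A\vdash x:A$, and $\vdash w:A$ if $G$ assigns $A$ to $w$.
- From $\Gamma\vdash t:B/A$ and $\Delta\vdash u:A$ infer $\Gamma,\Delta\vdash [/E](t,u):B$.
- From $\Delta\vdash u:A$ and $\Gamma\vdash t:A\backslash B$ infer $\Gamma,\Delta\vdash [\backslash E](u,t):B$.
- From $\Delta\vdash u:A\otimes B$ and $\Gamma,x:A,y:B\vdash t:C$ infer $\Gamma,\Delta\vdash (\text{let }x\otimes y=u\text{ in }t):C$.

The second and third rules are *applications*, with *functor* $t$ and *argument* $u$. We abbreviate $[/E](t,u)$ to $t\,u$, associating to the left.

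### 2.1 Proofs as Parse Structures

A *sentence derivation* is a derivation of $\vdash t:s$. The *structure language* $\mathrm{PL}(G)$ is the set of these untyped terms $t$, up to renaming of variables. A *substitution* $\tau$ replaces primitive types other than $s$ by types. It preserves derivations, so $\tau(G)\subseteq G'$ implies $\mathrm{PL}(G)\subseteq\mathrm{PL}(G')$.

A *token* of a structure is an application node, or a leaf carrying a word or a variable. Identify each let-node with its body, which has the same type. Each token then has exactly one role: it is the *root*, a *functor*, an *argument*, or it is *split* by a let. A functor has one *successor*, its application node. A split token has two, the variables bound by its let. Other tokens have none.

Each token other than a word is the successor of exactly one token, and types decrease in size along successors. Hence the tokens of $t\in\mathrm{PL}(G)$ form a forest with one tree for each word occurrence, called its *projection*. Every type in a projection is obtained from a lexical type by taking results and nonempty submultisets. Thus only finitely many types occur in the sentence derivations of $G$. We call them *useful*. The same observation shows that membership in $\mathrm{PL}(G)$ is decidable.

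The *pieces* of a token are the token itself if it is not split, and the pieces of its two successors otherwise. We shall use the following fact repeatedly.

> (∗) The type of a token is the product of the types of its pieces. Each piece is the root, a functor or an argument.

**Definition 2.** The *width* of a structure is the largest number of tokens with a successor in any one projection. The width of $G$ is the largest width of a structure in $\mathrm{PL}(G)$.

Width depends only on the structure language. By induction on types, a grammar of size $n$ has width less than $n$.

For a derivation $\delta$, let $|\delta|_w$ be the number of occurrences of the word $w$, and let $|\delta|_F$ be the number of applications whose functor has type $F$. The next lemma is a variant of van Benthem's count invariant [2].

**Lemma 1.** *Let $\delta_1,\dots,\delta_r$ be sentence derivations of a rigid grammar $G$, and let $\lambda_1,\dots,\lambda_r$ be rationals. If $\sum_j\lambda_j|\delta_j|_w=0$ for every word $w$, then $\sum_j\lambda_j|\delta_j|_F=0$ for every slash type $F$.*

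*Proof.* Put $\widehat F=F+\arg F-\operatorname{res}F$. Induction on a derivation $\delta$ of $\Gamma\vdash t:C$ gives

$$\sum_{x:A\,\in\,\Gamma}A+\sum_w|\delta|_w\,G(w)=C+\sum_F|\delta|_F\,\widehat F .$$

The vectors $s$ and $\widehat F$ are linearly independent, because $F$ is the only factor of greatest size in $\widehat F$. Now combine the identities for the $\delta_j$ with coefficients $\lambda_j$. ∎

## 3 Learning Framework: Gold's Model and Mind Changes

A *learner* maps finite sequences of structures to conjectures. It *learns* a class [10] if, on every enumeration of $\mathrm{PL}(G)$ with $G$ in the class, its conjectures stabilize on a description of $\mathrm{PL}(G)$. Enumerations may contain repetitions. A *mind change* is a step at which the conjecture changes.

Define $\alpha_1(x)=2x$ and $\alpha_{l+1}(x)=\alpha_l^{\,x}(1)$, where the exponent denotes iteration. Thus $\alpha_2(x)=2^x$, and $\alpha_3(x)$ is a tower of $x$ twos. These functions are monotone in $l$ and $x$, and satisfy $\alpha_l(1)=2$ and $\alpha_l(2)=4$. We set $\mathrm{Ack}(m)=\alpha_m(4)$. Then $\mathrm{Ack}(m+1)=\alpha_m(\mathrm{Ack}(m))\ge\alpha_m(m)$, so Ack eventually exceeds every primitive recursive function.

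*Example 1.* Over the words $c,e,f,g$, let $D$ consist of $e$, of $f\,e\,e$, and of

$$\text{let }x\otimes y=c\text{ in let }y'\otimes y''=y\text{ in }f\,x\,(f\,y'\,y''),\qquad \text{let }x\otimes y=c\text{ in }g\,x\,y .$$

A rigid grammar generating $D$ must have $e\mapsto s$, $f\mapsto(s/s)/s$ and $c\mapsto s^3$. Exactly two possibilities remain: $g\mapsto(s/s)/s^2$ and $g\mapsto(s/s^2)/s$. Only the first generates $\text{let }x\otimes y=c\text{ in }f\,(g\,x\,e)\,y$. Only the second generates $\text{let }x\otimes y=c\text{ in }f\,(g\,e\,x)\,y$. Either grammar may be the target. So no choice based on $D$ guarantees that the conjectured language is included in the target language, as the argument of [3] requires.

## 4 An Algorithm for Learning $k$-Valued MCGs

Fix $\Sigma$ and $k$, and put $K=k|\Sigma|$.

### 4.1 Bounding the Useful Types

A grammar of small width may contain a very long product, which different sentences cut in different ways. We show that the number of useful types is nevertheless bounded in terms of $K$ and the width. The first lemma is in the spirit of the bounds on controlled sequences in [8].

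**Lemma 2.** *Consider a finite forest with at most $K$ roots and depth at most $m$. Suppose its nodes are listed with parents before children, and that the $i$-th node has at most $i+1$ children. Then the number of nodes is at most*
$$B_m=\alpha_{m+2}\big((K+3)^2\big).$$

*Proof.* Put $p_0=K+3\ge4$ and renumber the nodes consecutively from $p_0+1$. Node $p$ now has at most $p$ children. So for $p\ge p_0$, at most $p(p+1)/2$ nodes are roots or have a parent numbered at most $p$. Define the *level* of a node as $m$ minus its depth.

We claim that if $p_0\le p<q$, and every integer strictly between $p$ and $q$ numbers a node of level at most $l$, then $q^2\le\alpha_{l+2}(p^2)$.

A node of level exactly $l$ in this interval has no parent in the interval, so there are at most $p(p+1)/2$ such nodes. If $l=0$, this gives $q\le(p+1)(p+2)/2\le p^2$, whence $q^2\le2^{p^2}$. If $l>0$, these nodes cut the interval into at most $r=p(p+1)/2+1$ intervals, and the claim for $l-1$ applies to each. Since $p^2\le 2^p\le\alpha_{l+1}^{\,p}(1)$ and $r+p\le p^2$, we get

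$$q^2\le\alpha_{l+1}^{\,r}(p^2)\le\alpha_{l+1}^{\,r+p}(1)\le\alpha_{l+2}(p^2).$$

The lemma is the case where $l=m$, $p=p_0$, and $q$ follows the last node. ∎

**Proposition 1.** *A $k$-valued grammar of width at most $m$ has at most $N_m=(2B_m+2)^{m+1}$ useful types.*

*Proof.* Call a slash type *active* if it is the type of a functor in some sentence derivation. Choose a linear order $\succ$ on factors in which larger size implies greater rank. Let $\operatorname{top}(T)$ be the greatest factor of the type $T$.

Take a word or application token in a sentence derivation. List the types of its pieces as $Q_1,\dots,Q_r$, by non-increasing top. Call the types $R_i=Q_i\otimes\dots\otimes Q_r$ *remainders*. Then $R_1$ is the type of the token, and $\operatorname{top}(R_i)=\operatorname{top}(Q_i)$. In particular, every active type is the top of a remainder.

Form a finite directed graph whose vertices are all the types that arise as remainders. For every list as above, draw an edge $R_i\to R_{i+1}$ if $i<r$, and an edge $R_i\to\operatorname{res}Q_i$ if the $i$-th piece is a functor.

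Every vertex is reachable from a lexical type in at most $m$ steps. To see this, follow the projection from its word. At a word or application token with $r$ pieces we use at most $r-1$ edges of the first kind, and these pieces were produced by $r-1$ splits. Each edge of the second kind corresponds to one functor. All these splits and functors are distinct tokens of one projection.

List the vertices by non-increasing top, and for equal tops by non-increasing size. Every edge goes forward in this list. An edge from the $i$-th vertex $R$ leads to one of the following:

- $R-\operatorname{top}(R)$, when the piece removed is the root or a functor;
- $\operatorname{res}(\operatorname{top}(R))$;
- $R-\arg F$, for an active $F$ with $\operatorname{top}(\arg F)=\operatorname{top}(R)$.

In the last case $F\succ\operatorname{top}(R)$, so $F$ is the top of one of the $i-1$ earlier vertices. Hence $R$ has out-degree at most $i+1$.

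Apply Lemma 2 to a breadth-first spanning forest rooted at the useful lexical types. There are at most $B_m$ vertices, hence at most $B_m$ active types. By (∗), a useful type is a product of at most $m+1$ types, each of which is $s$, an active type, or the argument of an active type. ∎

### 4.2 The Algorithm

We use a theorem of Kapur and Narendran [13]. For a finite system of equations over free and AC symbols, one can compute in doubly exponential time a finite *complete* set of unifiers, meaning that every unifier is an instance, modulo AC, of one in the set.

A *pattern* on $N$ unknowns consists of a lexicon giving each word at most $k$ unknowns, together with a set of equations of the forms

$$X=s,\qquad X=Y/Z,\qquad X=Z\backslash Y,\qquad X=Y\otimes Z .$$

For each pattern on $N_m$ unknowns, compute a complete set of unifiers. Apply each unifier to the lexicon, and read the remaining variables as primitive types. Let $\mathcal C_m$ be the resulting finite list of $k$-valued grammars.

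**Proposition 2.** *Every $k$-valued grammar $H$ of width at most $m$ has the same structure language as some member of $\mathcal C_m$.*

*Proof.* Take an unknown $X_T$ for each useful type $T$, and write all the equations of the four forms that hold under $X_T\mapsto T$. Assign $X_T$ to $w$ whenever $H$ assigns the useful type $T$ to $w$. By Proposition 1, this pattern needs at most $N_m$ unknowns.

Its complete set contains a unifier $\sigma$ such that $\tau\sigma(X_T)=T$ for some substitution $\tau$ and all useful $T$. Let $H'\in\mathcal C_m$ be the corresponding grammar. Then $\tau(H')\subseteq H$, so $\mathrm{PL}(H')\subseteq\mathrm{PL}(H)$. Conversely, replacing each $T$ by $\sigma(X_T)$ turns any sentence derivation of $H$ into one of $H'$. ∎

It remains to select a minimal language containing the data, a standard strategy going back to Angluin [1]. Let $\mathrm{PL}_i(H)$ be the finite, computable set of structures in $\mathrm{PL}(H)$ with at most $i$ nodes.

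- **input:** structures $t_1,\dots,t_i$
- **output:** a $k$-valued grammar

**Step 1.** Compute the largest width $m$ of $t_1,\dots,t_i$.

**Step 2.** Keep the members of $\mathcal C_m$ that generate $t_1,\dots,t_i$.

**Step 3.** Among them, output the first $H$ for which $\mathrm{PL}_i(H)$ is minimal under inclusion. If none was kept, output the empty grammar.

**Theorem 1.** *This algorithm learns the $k$-valued MCGs over $\Sigma$ from structures. For all sufficiently large $n$, it makes at most $\mathrm{Ack}(n+3)$ mind changes on any target of size at most $n$.*

*Proof.* Let $G$ be the target. The value $m$ never decreases, and eventually equals the width of $G$, which is less than $n$. While $m$ is constant, the output is determined by two sets: the grammars kept in Step 2, and the pairs $(H,H')\in\mathcal C_m^2$ with $\mathrm{PL}_i(H)\subseteq\mathrm{PL}_i(H')$. Both sets can only shrink. So the number of mind changes is at most

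$$\sum_{m<n}\big(1+|\mathcal C_m|+|\mathcal C_m|^2\big).$$

In the limit, the grammars kept are those with $\mathrm{PL}(H)\supseteq\mathrm{PL}(G)$, and the inclusions tested are the true ones. By Proposition 2, one of the grammars kept generates exactly $\mathrm{PL}(G)$. Hence every minimal one does, and the final output is correct.

There are at most $2^{N+3N^3}(N+1)^K$ patterns on $N$ unknowns, and $n,K\le B_{n-1}$. By [13], the sum above is therefore at most $\alpha_2^{\,d}(B_{n-1})$ for a constant $d$. For large $n$,

$$\alpha_2^{\,d}(B_{n-1})\le\alpha_{n+1}^{\,d+1}\big((K+3)^2\big)\le\alpha_{n+2}\big(d+1+(K+3)^2\big)\le\alpha_{n+2}(\mathrm{Ack}(n+2))=\mathrm{Ack}(n+3).\qquad∎$$

### 4.3 Learning from Poorer Structures

A class has *finite elasticity* if there are no infinite sequences of structures $t_0,t_1,\dots$ and of languages $L_1,L_2,\dots$ in the class such that $t_0,\dots,t_{i-1}\in L_i$ and $t_i\notin L_i$ for all $i\ge1$.

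**Proposition 3.** *The structure languages of rigid MCGs over a finite alphabet have finite elasticity.*

*Proof.* Suppose such sequences exist, with $L_i=\mathrm{PL}(H_i)$. Fix a derivation of $t_j$ in $H_i$ for all $j<i$. Choose $r$ so that the word-count vectors of $t_0,\dots,t_{r-1}$ span those of all the $t_j$. Call the applications in these $r$ structures *basic*.

Introduce finitely many *names*: $s$, one name for each word occurring in the $t_j$, and three for each basic application (its functor, argument and result). For $i\ge r$, the grammar $H_i$ and its fixed derivations give each name a type as its value.

Let $i\ge r$ and $j<i$. By Lemma 1, each application of $t_j$ has, in $H_i$, the same functor type as some basic application. Label it with one such application, which necessarily has the same direction. Each word or application token now has a name, that of the word or of the result. Each piece also has a name, given by its role. Thus (∗) yields a linear equation between names for each word or application token, and the values in $H_i$ satisfy these equations.

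Conversely, if the values in any $H_{i'}$ with $i'\ge r$ satisfy these equations, then $t_j\in\mathrm{PL}(H_{i'})$. Indeed, giving each piece the value of its name, and each split token the product of its pieces, produces a derivation.

Each $t_j$ has finitely many labellings. So there are infinite sets $I_0\supseteq I_1\supseteq\cdots$ such that all $i\in I_j$ exceed $\max(j,r)$ and label $t_j$ in the same way. Let $E_j$ be the corresponding set of equations. Since there are finitely many names, some $E_0\cup\dots\cup E_q$ spans all the $E_j$. Take $i\in I_q$. The values in $H_i$ satisfy $E_0,\dots,E_q$, hence also $E_i$. So $t_i\in L_i$, a contradiction. ∎

Finite elasticity is preserved by images under finite-to-one maps [12], and it implies effective learnability for uniformly decidable families [17, 18]. A $k$-valued grammar is a rigid grammar over $\Sigma\times\{1,\dots,k\}$ with the indices erased. Consequently $k$-valued MCGs remain learnable when the structures omit the directions of applications, or the links between variables and their binders, or both.

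## 5 A Lower Bound for Every Learner

Put $\Phi=((s/s)/s)/s$. For $m\ge1$, let $G_m$ be the following rigid grammar, of size $m+17$:

$$a_1\mapsto s/s,\qquad a_2\mapsto(s/s)/s,\qquad a_3\mapsto\Phi,\qquad c\mapsto\Phi\otimes s^{m+4}.$$

We construct a long chain of rigid languages inside $\mathrm{PL}(G_m)$. The idea is to give $c$ a product containing a great many functors, only one of which can be extracted from each occurrence of $c$. Extracting a functor leaves a few other pieces, which are consumed by functors extracted from other occurrences.

The difficulty is that every piece must be consumed exactly once. Moreover, by Lemma 1, the four word counts determine how often every functor is used. We meet this constraint by encoding the whole construction in the quotients of Euclid's algorithm on two integers.

### 5.1 Balanced Trees

**Definition 3.** Consider a finite rooted tree with positive integer weights $\omega(v)$ and a linear order $<$ in which parents precede children. The *mass* $M(v)$ is the total weight of the subtree at $v$. The tree is *balanced* if its root has three children, of equal mass, and every node $u$ of depth at least 2 is given a node $\pi(u)$, its *sponsor*, so that:

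- $\pi(u)$ strictly precedes the parent of $u$;
- $\omega(\pi(u))=M(u)$;
- no node sponsors more than two nodes.

The nested doubling in the next proof resembles the computation of Ackermann's function by Petri nets [16].

**Lemma 3.** *There is a balanced tree of depth at most $m+1$ with at least $\mathrm{Ack}(m)$ leaves.*

*Proof.* Nodes are created with a prescribed mass and are later *closed*. The order $<$ is the order of closing. To close $v$, we spend some *tickets* issued earlier. Each ticket creates a child of $v$, whose mass is the value of the ticket and whose sponsor is its issuer. The weight $\omega(v)$ is the mass of $v$ minus the values spent. Then $v$ issues two tickets of value $\omega(v)$. This procedure guarantees the three conditions on sponsors. What we must ensure is that all weights are positive.

We work with symbols $y_0,y_1,\dots$ subject to

$$y_{j-1}=q_j\,y_j+y_{j+1}.\tag{1}$$

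The integers $q_j$ are determined during the construction, and the $y_j$ receive values at the end.

*States.* In state $(j,N)$, the integers $q_1,\dots,q_{j-1}$ have been fixed and we hold $N\ge2$ tickets of value $y_j$. One open node, the *reserve*, has mass $y_{j-1}$. Every other open node has a positive *rank* and a mass $y_i$ with $i<j$.

Start with a root of mass $y_0$. Close it with three children of mass $y_1$, for which no tickets are needed, and put $q_1=3$. By (1), the root issues two tickets of value $y_2$. Make one child the reserve, and give the other two ranks $1$ and $m$. The state is $(2,2)$.

*Doubling.* To double a node, close it with the $N$ tickets held, and then close its $N$ children as leaves. These leaves issue $2N$ tickets of value $y_j$.

*Treating a node $v$ of rank $l$ in state $(j,N)$.* If $l=1$, double $v$, reaching state $(j,2N)$. If $l\ge2$, proceed as follows.

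1. Double the reserve and put $q_j=N$. By (1), the reserve itself issues two tickets of value $y_{j+1}$.
2. Close $v$ with $N$ of the $2N$ new tickets of value $y_j$. Make one child the new reserve, and give the other $N-1$ children rank $l-1$. The state is now $(j+1,2)$.
3. Treat these $N-1$ children one after another.

By induction on $l$, treating a node of rank $l$ replaces $N$ by $\alpha_l(N)$, since $\alpha_{l-1}^{\,N-1}(2)=\alpha_l(N)$.

Now treat the child of the root that was given rank $1$, and then the one given rank $m$. This leads to a state $(J,\alpha_m(4))$ in which only the reserve is open. Double it and put $q_J=\alpha_m(4)$. This last step alone creates $\mathrm{Ack}(m)$ leaves. A node of rank $l$ has depth at most $m+1-l$, and every reserve has depth at most $m$. So the tree has depth at most $m+1$.

Finally, set $y_{J+1}=y_J=1$ and solve (1) backwards. Then $y_0>\dots>y_J\ge y_{J+1}>0$. The root and the leaves have weights among the $y_j$. Any other node was closed with $N$ tickets of some value $y_j$ and has mass at least $y_{j-1}$. Here $N\le q_j$, because $N$ does not decrease while $j$ stays the same. Its weight is thus at least $y_{j-1}-q_jy_j=y_{j+1}>0$. ∎

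### 5.2 From Trees to Grammars

Fix the tree of Lemma 3, with root $\rho$. Take new primitive types $o$ and $p_v$, one for each node $v$. By descending induction along $<$, define

$$\begin{aligned}
S_v&=p_v\otimes\bigotimes_{u\text{ child of }v}(T_u\otimes o),\\
F_v&=((s/U_v)/U'_v)/S_v,\\
T_v&=F_v\otimes S_v,\\
Q_u&=s+T_v-T_u\qquad\text{for each child }u\text{ of }v.
\end{aligned}$$

Here $U_v,U'_v$ are the types $Q_u$ of the nodes $u$ sponsored by $v$, with $s$ filling any place left over. The induction is well founded, because the parent of a node sponsored by $v$ comes after $v$. Each $Q_u$ is a type, because $T_u$ is a submultiset of $T_v$.

Let $r_1,r_2,r_3$ be the children of $\rho$. The rigid grammar $H_0$ gives $a_1$ and $a_2$ the same types as $G_m$, and has

$$a_3\mapsto((s/Q_{r_1})/Q_{r_2})/Q_{r_3},\qquad c\mapsto T_\rho\otimes s^{m+3}.$$

List the leaves as $v_1,\dots,v_L$, where $L\ge\mathrm{Ack}(m)$. Let $H_j$ be obtained from $H_0$ by substituting $s$ for $p_{v_1},\dots,p_{v_j}$. Then $\mathrm{PL}(H_{j-1})\subseteq\mathrm{PL}(H_j)$.

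**Lemma 4.** $\mathrm{PL}(H_j)\subseteq\mathrm{PL}(G_m)$ *for every $j$.*

*Proof.* Define an additive map $h$ from types to integer combinations of factors. Put $h(o)=-\Phi-s$, and $h(p)=s$ for every other primitive type $p$. Put $h(B/A)=h(B)/h(A)$ when $h(A)$ and $h(B)$ are types, and let $h$ vanish on the remaining slash types. Descending induction gives

$$h(S_v)=s,\qquad h(F_v)=\Phi,\qquad h(T_v)=\Phi+s,\qquad h(Q_u)=s.$$

The same computation holds when some $p_v$ are replaced by $s$. So $h$ maps the lexicon of $H_j$ to that of $G_m$. Moreover, for every slash type $B/A$ occurring in $H_j$, both $h(A)$ and $h(B)$ are types.

Consider a sentence derivation of $H_j$. By the last remark, $h$ sends the type of the root, of each functor and of each argument to a type. By (∗), it sends the type of every token to a type. Since $h$ respects products and the slashes involved, the image of the derivation is a derivation of the same structure in $G_m$. ∎

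**Lemma 5.** *$H_0$ has a sentence derivation in which, for every leaf $v$, some application has an argument of type $p_v$.*

*Proof.* Let $\rho,u_1,\dots,u_d=v$ be the path to a node $v$. The definition of $Q_u$ gives

$$T_\rho\otimes s^{m+3}=Q_{u_1}\otimes\dots\otimes Q_{u_d}\otimes F_v\otimes S_v\otimes s^{m+3-d},$$

where $m+3-d\ge2$. For every node $v$, take $\omega(v)$ occurrences of $c$. Split each of them into the pieces displayed, separating the final copies of $s$. Place all these lets outermost. It remains to use each resulting variable exactly once in a body of type $s$.

Give each piece $F_v$ the piece $S_v$ from the same occurrence of $c$. If $v$ sponsors fewer than two nodes, fill the places left over with copies of $s$ from that occurrence.

For $u\ne\rho$, the piece $Q_u$ appears $\omega(v)$ times for each $v$ in the subtree at $u$, hence $M(u)$ times in all. If $u$ has depth at least 2, there are exactly $\omega(\pi(u))=M(u)$ pieces $F_{\pi(u)}$, each with one place for $Q_u$. Match them up. The pieces $Q_{r_1},Q_{r_2},Q_{r_3}$ are consumed by $M(r_1)$ occurrences of $a_3$.

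Everything left has type $s$, and we combine it into one term using $a_2$. For a leaf $v$ we have $S_v=p_v$ and $\omega(v)\ge1$, which gives the required argument. ∎

**Lemma 6.** $\mathrm{PL}(H_{j-1})\ne\mathrm{PL}(H_j)$ *for $1\le j\le L$.*

*Proof.* Call an application *sentential* if its argument has type $s$. Let $t$ be the structure from Lemma 5, and let $\nu_j$ be the number of sentential applications when its derivation is instantiated to $H_j$. Then $\nu_{j-1}<\nu_j$.

Replace the argument $u$ of each of these $\nu_j$ applications by $a_1\,u$. The resulting structure $t'$ belongs to $\mathrm{PL}(H_j)$. Since $a_1$ has type $s/s$, any derivation of $t'$ in $H_{j-1}$ would have at least $2\nu_j$ sentential applications: the $\nu_j$ new ones, and the $\nu_j$ that take them as arguments.

On the other hand, applying $a_1$ to the whole of $t$, $\nu_j$ times in succession, gives a structure with the same word counts as $t'$. It has a derivation in $H_{j-1}$ with only $\nu_j+\nu_{j-1}<2\nu_j$ sentential applications. By Lemma 1, word counts determine the number of sentential applications. So $t'\notin\mathrm{PL}(H_{j-1})$. ∎

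**Theorem 2.** *For every $m\ge1$, there are rigid grammars $H_0,\dots,H_L$ over four words, with $L\ge\mathrm{Ack}(m)$, such that*

$$\emptyset\ne\mathrm{PL}(H_0)\subsetneq\mathrm{PL}(H_1)\subsetneq\dots\subsetneq\mathrm{PL}(H_L)\subseteq\mathrm{PL}(G_m).$$

*Every learner of the rigid MCGs over these words makes at least $\mathrm{Ack}(m)$ mind changes on some enumeration of $\mathrm{PL}(G_m)$. This holds whether or not the learner is computable, and however it describes its conjectures.*

*Proof.* The chain is given by Lemmas 4–6. Enumerate $\mathrm{PL}(H_0)$ until the learner conjectures this language. The sequence presented so far also begins an enumeration of $\mathrm{PL}(H_1)$, so continue it until the learner conjectures $\mathrm{PL}(H_1)$. Proceed in this way up to $H_L$, and then complete the sequence to an enumeration of $\mathrm{PL}(G_m)$. The learner has conjectured $L+1$ different languages. ∎

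A learner of $k$-valued grammars learns the rigid ones in particular. Theorems 1 and 2 therefore give the bounds announced in Section 1.

## 6 Types of Minimalist Shape

The lower bound uses functors inside products. Call a type *flat* if it is obtained from a result $X_0$ by attaching arguments $X_1,\dots,X_r$ with slashes, where $r\ge0$ and each $X_i$ is a product of one or more primitive types. The types by which Lecomte and Retoré [15] encode Stabler's lexical entries are flat.

**Proposition 4.** *Rigid grammars with flat types are learnable from structures in polynomial time per conjecture, with at most $2n$ mind changes on a target of size $n$. The conjectures are given by systems of linear equations rather than by lexicons.*

*Proof.* In a sentence derivation of such a grammar $G$, a token is a functor exactly when it has a slash type. Every projection therefore consists of a sequence of applications followed by splits. Call a structure with this property *plain*. It displays the number and directions of the arguments of each word occurrence.

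Introduce unknowns $X_{w,0},\dots,X_{w,r}$ for the result and arguments of each word $w$. By (∗), each occurrence of $w$ in a plain structure $t$ gives an equation expressing $X_{w,0}$ as a sum of terms, each an argument unknown or $s$. Let $E(t)$ be the set of these equations. Then $t\in\mathrm{PL}(G)$ if and only if $t$ is plain, displays the slashes prescribed by $G$, and the types of $G$ satisfy $E(t)$.

The learner records the slashes of the words seen so far. By Gaussian elimination over $\mathbb Q$, it also keeps a basis chosen among the equations seen so far. It conjectures the set of plain structures $t$ over the recorded words that display the recorded slashes and have $E(t)$ in the span of the basis.

This set contains the examples and is included in $\mathrm{PL}(G)$. The conjecture changes only when a new word appears or the basis grows. There are at most $n$ words and at most $n$ unknowns, and the equations are consistent, so each event happens at most $n$ times. The final conjecture contains every example, hence equals $\mathrm{PL}(G)$. ∎

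## 7 Conclusion

Rigid MCGs are learnable from structures, as Bonato and Retoré stated. But the choice of a unifier, which their procedure leaves to the target, separates a linear number of mind changes from an Ackermannian one. Several questions remain.

- Does the lower bound hold over two or three words?
- Can the learner of Proposition 4 output lexicons and still run in polynomial time?
- The system studied here places no locality condition on movement. What is the optimal number of mind changes for arbitrary types under a shortest move condition?
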